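\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Uncertainty Principles for Maximal Extractable Value\\ in Degree at Most $n-12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A validator who may reorder $n$ transactions faces a payoff $f:S_n\to\reals$, and the gap between its best and average values measures Maximal Extractable Value (MEV).
Chitra used an uncertainty principle to bound the maximum-to-mean ratio of a nonnegative payoff of degree $s$ by $O(c^{\sqrt s}\binom ns^2s!)$.
We determine the optimal constant for all $1\le s\le n-12$: it is exactly $n(n-1)\cdots(n-s+1)$.
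In the same range, payoffs of arbitrary sign obey the sharp inequality $\|f\|_1\ge \frac{2D_{n-s+1}}{n-s}\|f\|_\infty$, where $D_k$ counts the derangements of $k$ points.
As a consequence, when $n$ is large, $n\ge 2t+3$ and $1\le s\le n-t-12$, we find the exact worst-case unfairness of nonnegative degree-$s$ payoffs over $t$-intersecting ordering rules of any given size.
The proofs rest on explicit $s$-wise uniform distributions that put a large mass on one ordering.
\end{abstract}

\section{Introduction}
The producer of a block usually decides the order in which its transactions execute.
Trades and liquidations pay different amounts under different orders, so this decision has a value, which is one of the main forms of MEV~\cite{daian}.
A natural way to measure it is to compare the best ordering with a random one~\cite{specter}.
Without assumptions on the payoff, the two can differ by a factor of $n!$.
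We ask how large this factor can be when the payoff is a sum of terms that each involve at most $s$ transactions, that is, when it has degree at most $s$.

\paragraph{MEV Mitigation.}
Fair ordering protocols~\cite{aequitas} and verifiable sequencing rules~\cite{fp} confine the validator to a set $A\subset S_n$ of orderings.
Chitra~\cite{chitra} proposed to analyze such rules through the degree $s$ of the payoff and the number $t$ of places in which any two allowed orderings must agree.
The main results of that paper are an upper bound on unfairness for $t\ge s$ and a lower bound for $t<s$.
The upper bound is derived from the uncertainty principle for finite groups~\cite{ww}, which gives
\begin{equation}\label{eq:old}
\frac{\|f\|_\infty}{\Expect|f|}\le \sum_{\lambda\vdash n,\ \lambda_1\ge n-s}(\dim\lambda)^2=O\left(c^{\sqrt s}\binom ns^2 s!\right)
\end{equation}
for nonzero $f$ of degree at most $s$ and an absolute constant $c>1$.
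For fixed $s$ the sum is asymptotic to $n^{2s}/s!$.

\paragraph{Uncertainty Principles.}
Inequality~\eqref{eq:old} says that a function with only low frequencies cannot have a very sharp peak.
Hypercontractive inequalities on $S_n$~\cite{fklm,kl} give much stronger control for functions that are `global', but a payoff that rewards one placement of a few transactions is far from global.

For $f\ge0$, the averaging argument of Deza and Frankl~\cite{df} improves the constant to $n(n-1)\cdots(n-s+1)$ whenever $S_n$ has a sharply $s$-transitive subset.
For $4\le s\le n-3$, such subsets are known only when $(n,s)=(11,4)$ or $(12,5)$; see~\cite[\S1.1]{efp}.
The same constant would follow if nonnegative functions of degree $s$ were nonnegative combinations of indicators of $s$-cosets.
This was asserted in~\cite[Thm.~27]{efp}, but Filmus~\cite{filmus} showed that it fails already for $s=2$.
We are not aware of an earlier determination of the optimal constant for general $s$, with or without the sign condition.

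\paragraph{This Paper.}
We find the optimal constant in~\eqref{eq:old} for every $1\le s\le n-12$, both for signed and for nonnegative payoffs.
The gain over the right side of~\eqref{eq:old} is a factor of order $c^{\sqrt s}\binom ns$.
We then pass to ordering rules.
For large $n$, $n\ge2t+3$ and $s\le n-t-12$, we determine the best and worst unfairness of a nonnegative payoff over $t$-intersecting rules of each size.
This also corrects the dependence on $A$ in~\cite{chitra}, as explained in~\S\ref{sec:results}.

Our method is linear programming duality between low-degree functions and distributions with limited independence.
This idea is standard for the boolean cube~\cite{bgp,pyy}, where symmetry reduces the problem to one variable.
On $S_n$, symmetry leaves an unknown for every cycle type.
For $n$ large in terms of $s$, Ellis, Friedgut and Pilpel~\cite{efp} solved the linear equations behind our nonnegative case, using weights that are allowed to be negative.
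The new ingredient here is an explicit solution that is nonnegative, has the optimal upper bound away from the identity, and works up to $s=n-12$.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $(n)_s=n!/(n-s)!$.
For $f:S_n\to\reals$ we put $\|f\|_1=\sum_\pi|f(\pi)|$, $\Expect[f]=\frac1{n!}\sum_\pi f(\pi)$ and $f_\pm=\max(\pm f,0)$.
The number of points moved by $\pi$ is $N(\pi)$.
With $D_k$ the number of derangements of $k$ points, we set
\[
d_k=\frac{D_k}{k!}=\sum_{i=0}^k\frac{(-1)^i}{i!},\qquad \kappa_m=\frac{D_{m+1}}m,\qquad \beta_m=\frac{m!}{\kappa_m}=\frac{m}{(m+1)d_{m+1}}.
\]
For $k\ge12$ we have $2.718<1/d_k<2.719$.
Hence $2.5<\beta_m<2.719$ for $m\ge12$, and $\beta_m\to e$.

\section{Background}

\subsection{Payoff Functions}
We fix $n$ transactions and consider reordering only, so a payoff is a function $f:S_n\to\reals$.
Negative values represent losses.
A sequencing rule is a nonempty set $A\subset S_n$.

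\paragraph{Fairness Functionals.}
For $f\ge0$, the additive fairness functional of~\cite{chitra} is
\[
\Lambda^+(f,A)=\|f\ones_A\|_\infty-\frac1{n!}\|f\ones_A\|_1 .
\]
Larger values mean more unfairness.
The trivial upper bound is $(1-\frac1{n!})\|f\ones_A\|_\infty$, and any improvement on it is a lower bound for $\|f\ones_A\|_1/\|f\ones_A\|_\infty$.

\subsection{Representation Theory and Degree}\label{sec:degree}
An \emph{$s$-coset} is a set $\{\pi:\pi(i_1)=j_1,\dots,\pi(i_s)=j_s\}$ with distinct $i$'s and distinct $j$'s.
We say that $\deg f\le s$ if $f$ is a linear combination of indicators of $s$-cosets.
Equivalently, the Fourier transform of $f$ is supported on partitions $\lambda\vdash n$ with $\lambda_1\ge n-s$~\cite[Thm.~7]{efp}.
This is the notion used in the proof of~\eqref{eq:old} in~\cite[App.~B]{chitra}.

Translating $f$ does not change its degree.
A $t$-coset can be identified with $S_{n-t}$.
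Its intersection with an $s$-coset is empty or prescribes at most $s$ further values, so restriction to a $t$-coset does not increase degree.

A distribution on $S_n$ is \emph{$s$-wise uniform} if it gives every $s$-coset probability $1/(n)_s$.
For a distribution with probabilities $h(\pi)/n!$, this means that $\Expect[hf]=\Expect[f]$ whenever $\deg f\le s$.

\subsection{$t$-intersecting sets of permutations}
A set $A\subset S_n$ is \emph{$t$-intersecting} if any two of its members agree in at least $t$ places.
The basic examples are
\[
F_{t,r}=\{\pi\in S_n:\pi\text{ fixes at least $t+r$ points of }[t+2r]\},\qquad 0\le r\le (n-t)/2,
\]
and $F_{t,0}$ is a $t$-coset.
We use the following recent theorem, which extends~\cite{efp,klms}.
It is needed only for Claim~\ref{claim:rules}(b).

\begin{theorem}[Keller, Kupavskii, Lifshitz, Sheinfeld {\cite[Thm.~2]{kkls}}]\label{thm:kkls}
There is $n_1$ such that the following holds for all $n>n_1$ and $1\le t\le n$.
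Every $t$-intersecting $A\subset S_n$ has $|A|\le\max_r|F_{t,r}|$.
If $|A|\ge\frac34\max_r|F_{t,r}|$, then $A\subset\sigma F_{t,r}\sigma'$ for some $r$ and some $\sigma,\sigma'\in S_n$.
\end{theorem}

\section{Main Results}\label{sec:results}
We first give upper bounds, on all of $S_n$ and then under a sequencing rule.
We then show that they are attained.
Complete proofs are in the appendices.

\paragraph{Upper Bound.}
Our main result replaces~\eqref{eq:old}.

\begin{claim}\label{claim:main}
Let $s\ge1$ and $m=n-s\ge12$.
Every $f:S_n\to\reals$ of degree at most $s$ satisfies
\begin{equation}\label{eq:signed}
\|f\|_1\ge\frac{2D_{m+1}}{m}\,\|f\|_\infty,\qquad\text{that is,}\qquad \|f\|_\infty\le\frac{\beta_m}2\,(n)_s\Expect|f|,
\end{equation}
and
\begin{equation}\label{eq:tradeoff}
\max f\le(n)_s\big(\Expect[f]+\beta_m\Expect[f_-]\big).
\end{equation}
In particular, if $f\ge0$ then $f(\pi)\le(n)_s\Expect[f]$ for every $\pi$, with equality if and only if $f$ vanishes on all orderings that agree with $\pi$ in fewer than $s$ places.
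\end{claim}

The two inequalities follow by averaging $f$ against the two ends of a family of distributions.

\begin{claim}\label{claim:dist}
Let $s\ge1$, $m=n-s\ge12$ and $2\le B\le\beta_m$.
There is an $s$-wise uniform distribution with probabilities $h(\pi)/n!$ such that
\[
h(\pi)=\begin{cases}
B\kappa_m& \text{if }\pi=\id,\\
0&\text{if }0<N(\pi)<m,\\
(1-B/\beta_m)/d_m&\text{if }N(\pi)=m,\\
B&\text{if }N(\pi)=m+1,
\end{cases}
\]
and $0<h(\pi)<2$ whenever $N(\pi)\ge m+2$.
\end{claim}

Here is the idea of the proof, which is in Appendix~\ref{app:dist}.
Inclusion--exclusion gives a density $H_{N(\pi)}$ with the right mass on every $s$-coset through the identity, but possibly the wrong mass on other cosets.
We write it as $1+L(z^{N(\pi)})$ for a linear functional $L$ on polynomials.
The monomial $z^{N(\pi)}$ is a product over the cycles of $\pi$, governed by the series $e^{(1-z)x}/(1-zx)$.
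Truncating that series below $x^m$ replaces $z^{N(\pi)}$ by a polynomial $\Phi_\pi(z)$ that sums to zero on \emph{every} $s$-coset.
We take $h(\pi)=1+L(\Phi_\pi)$.
Only cycles of length at least $m$ are affected by the truncation, and we bound their effect independently of $n$.

For sequencing rules we obtain the following.

\begin{claim}\label{claim:rules}
Let $s,t\ge1$, $m=n-t-s\ge12$ and $\deg f\le s$.
\begin{enumerate}
\item[(a)] If $A$ is a union of $t$-cosets, then $\|f\ones_A\|_1\ge2\kappa_m\|f\ones_A\|_\infty$.
If also $f\ge0$, then
\[
\Lambda^+(f,A)\le\left(1-\frac1{(n)_{t+s}}\right)\|f\ones_A\|_\infty .
\]
\item[(b)] There is an absolute constant $n_0$ such that the following holds for $n\ge\max(n_0,2t+3)$.
If $f\ge0$ and $A$ is $t$-intersecting, then $k=(n-t)!-|A|$ is nonnegative and
\[
\left(1-\frac{|A|}{n!}\right)\|f\ones_A\|_\infty\le\Lambda^+(f,A)\le\left(1-\frac{\max\{1,\,m!-k\}}{n!}\right)\|f\ones_A\|_\infty .
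\]
\end{enumerate}
\end{claim}

\paragraph{Lower Bound.}
None of these constants can be improved.

\begin{claim}\label{claim:sharp}
Assume the hypotheses on $n,s,t$ of the claim concerned.
\begin{enumerate}
\item[(a)] A nonzero payoff of degree at most $s$ attains~\eqref{eq:signed}.
For each $\alpha\in[0,1]$, such a payoff with $\Expect[f_-]=\alpha\Expect[f_+]$ attains~\eqref{eq:tradeoff}.
\item[(b)] If $A$ is a $t$-coset, each bound in Claim~\ref{claim:rules}(a) is attained with $f\ones_A\ne0$.
\item[(c)] For every integer $1\le M\le(n-t)!$ there is a $t$-intersecting set $A$ of size $M$ on which each bound in Claim~\ref{claim:rules}(b) is attained by some $f\ge0$ of degree exactly $s$ with $f\ones_A\ne0$.
\end{enumerate}
\end{claim}

These statements differ in form from Claims 2 and 3 of~\cite{chitra}, which do not hold as written.
The former applies the constant in~\eqref{eq:old} to $f\ones_A$ for every $t$-intersecting $A$ with $t\ge s$.
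However, $f\ones_A$ can have larger degree than $f$.
For fixed $t>s$, even a full $t$-coset needs the constant $(n)_{t+s}$, which is not $O(n^{2s})$.
The latter claim, in the case $s=t+1$, would give $\Lambda^+(f,A)\ge\|f\ones_A\|_\infty$, which forces $f\ones_A=0$.
Inequality~\eqref{eq:old} itself is correct.

\paragraph{Examples.}
With $m=n-s$, the basic extremal payoffs for Claim~\ref{claim:main} are
\begin{equation}\label{eq:extremal}
f_0(\pi)=\ones[\pi\text{ fixes }1,\dots,s],\qquad f_1(\pi)=\ones[\pi\text{ fixes }1,\dots,s-1]\cdot(m-N(\pi)).
\end{equation}
The first resembles a liquidation that is triggered when $s$ transactions land in given slots.
The second is triggered by $s-1$ transactions.
It then charges one unit and pays one unit for each further transaction in its preferred slot.

Next, $F_{t,r}$ is a union of $(t+r)$-cosets, so Claim~\ref{claim:rules}(a) applies to it with $t+r$ in place of $t$.
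The bound for $f\ge0$ is sharp when $r\le s\le n-t-r-12$.
To see this, let $f$ indicate that $\pi(i)=i+1$ for all $t+r<i\le t+r+s$.
Such a $\pi$ lies in $F_{t,r}$ exactly when it fixes $1,\dots,t+r$, which leaves $(n-t-r-s)!$ orderings.

Finally, \eqref{eq:signed} needs some restriction on $m$.
On $S_6$, let $f$ equal $100$, $16$, $-2$ and $-1$ on the identity, the transpositions, the $4$-cycles and the products of two disjoint $3$-cycles, and let it vanish elsewhere.
The totals of $\sgn\cdot f$ on these classes are $(100,-240,180,-40)$.
For $j=0,1,2,3$, the number $\xi_j$ of invariant $j$-sets takes the values $(1,1,1,1)$, $(6,4,2,0)$, $(15,7,1,0)$ and $(20,8,0,2)$ on them.
So $f$ is orthogonal to each $\sgn\cdot\xi_j$.
By Young's rule these four functions span the characters with $\lambda_1\le2$, and hence $\deg f\le3$.
Yet $\|f\|_1=5.6\|f\|_\infty$, while $2\kappa_3=6$.

\subsection{Implications for MEV}
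Let $1\le s\le n-12$.
By Claim~\ref{claim:main}, a uniformly random ordering earns at least a $1/(n)_s$ fraction of the best value of any nonnegative payoff of degree $s$.
Thus no interaction among groups of $s$ transactions gives a worse ratio than the single trigger $f_0$.
For payoffs with losses, applying~\eqref{eq:signed} to $f-\Expect[f]$ bounds the cost of MEV of~\cite{specter} by the mean absolute deviation:
\[
\max f-\Expect[f]\le\frac{\beta_{n-s}}2\,(n)_s\Expect\big|f-\Expect[f]\big| .
\]
Equality holds for $f_1$.

Claim~\ref{claim:dist} also limits what can be learned by auditing a random sequencer.
Suppose that the slots of every $s$ transactions are exactly uniformly distributed.
Then no ordering has probability above $1/(n)_s$.
The case $B=\beta_m$ shows that the sequencer can give its favorite ordering exactly this probability, while keeping all other probabilities below $2.72/n!$.

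\subsection{Implications for Fair Ordering}
Suppose that a protocol pins down $t$ transactions and leaves a batch of $b=n-t$ transactions free.
For a nonnegative payoff of degree $s\le b-12$, Claim~\ref{claim:rules}(a) shows that shuffling the batch earns at least a $1/(b)_s$ fraction of the best allowed value.
This holds whether $t$ is larger or smaller than $s$.
The guarantee is fragile, however.
The construction for Claim~\ref{claim:sharp}(c) forbids less than a $1/(b)_s$ fraction of the allowed orderings and leaves all the value of a degree-$s$ payoff on one of them.

\section{Conclusion}
We found the optimal $L^1$--$L^\infty$ uncertainty principle on $S_n$ in degrees $1\le s\le n-12$, for signed and for nonnegative payoffs.
It yields exact fairness bounds for $t$-intersecting rules in the range of Claim~\ref{claim:rules}(b).
We have not determined the constants for all $n-s\le11$.
There $n!\le11!\,(n)_s$, so the trivial bound already has the right order, and the example on $S_6$ shows that the signed formula has exceptions.
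It would be interesting to know whether the nonnegative formula has any.
We also leave open the sharp constants for rules with several free batches, and for the topological sorts of a general precedence graph.

\appendix

\section{Proof of Claim~\ref{claim:main}}
We use Claim~\ref{claim:dist}, which is proved independently in Appendix~\ref{app:dist}.
By translation it suffices to bound $f(\id)$.
Since $(1-B/\beta_m)/d_m<2.719(1-2/2.719)<2$, we have $0\le h\le B$ away from the identity.
From $\sum hf=\sum f$ we get
\[
B\kappa_mf(\id)=\sum_\sigma f(\sigma)-\sum_{\sigma\ne\id}h(\sigma)f(\sigma)\le\sum_\sigma f(\sigma)+B\|f_-\|_1 .
\]
For $B=2$ the right side is $\|f\|_1$, and applying this to $f$ and $-f$ gives~\eqref{eq:signed}.
For $B=\beta_m$ the left side is $m!f(\id)$, which gives~\eqref{eq:tradeoff}.

When $B=\beta_m$, the equality in the display reads $\sum f-m!f(\id)=\sum_{N(\sigma)>m}h(\sigma)f(\sigma)$, and all the weights on the right are positive.
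For $f\ge0$, this vanishes exactly when $f$ is zero on all permutations with fewer than $s$ fixed points. \qed

\section{Proof of Claim~\ref{claim:dist}}\label{app:dist}
Throughout, $m\ge12$ and $s=n-m$.
Power series in $x$ are formal, with coefficients in $\reals[z]$, and primes denote derivatives in $x$.

\paragraph{Polynomials that cancel on cosets.}
Define
\[
G(x)=\frac{e^{(1-z)x}}{1-zx}=\sum_{k\ge0}g_k(z)x^k,\qquad \tilde G(x)=\sum_{k<m}g_k(z)x^k .
\]
Since $\sum_jd_jy^j=e^{-y}/(1-y)$, we have the two expressions
\begin{equation}\label{eq:g}
g_k(z)=\sum_{j=0}^k\frac{d_jz^j}{(k-j)!}=\sum_{i=0}^k\frac{(1-z)^iz^{k-i}}{i!}.
\end{equation}
In particular $g_0=g_1=1$ and $g_k(1)=1$.
Define polynomials $q_\ell$ and $\Phi_\pi$ by
\[
\frac{x\tilde G'(x)}{\tilde G(x)}=\sum_{\ell\ge1}q_\ell(z)x^\ell,\qquad \Phi_\pi(z)=\prod_{c\text{ cycle of }\pi}q_{|c|}(z).
\]
The next lemma is an instance of the classical fact that Schur polynomials with more rows than variables vanish~\cite[Ch.~I]{mac}.
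We give a direct proof.

\begin{lemma}\label{lem:cancel}
For every $s$-coset $C$ we have $\sum_{\pi\in C}\Phi_\pi=0$.
\end{lemma}
\begin{proof}
Fix a value of $z$ and factor $\tilde G(x)=\prod_{i=1}^{m-1}(1+y_ix)$ with complex $y_i$, some of which may be zero.
Then $q_\ell=(-1)^{\ell-1}\sum_iy_i^\ell$, so
\[
\Phi_\pi=\sgn(\pi)\sum_{\substack{\chi:[n]\to[m-1]\\ \chi\circ\pi=\chi}}\ \prod_{a\in[n]}y_{\chi(a)} .
\]
Fix $\chi$.
There are $m$ points whose images $C$ does not prescribe, so two of them, $a$ and $b$, have $\chi(a)=\chi(b)$.
The map $\pi\mapsto\pi\circ(a\,b)$ is a sign-reversing involution of $\{\pi\in C:\chi\circ\pi=\chi\}$.
Thus each $\chi$ contributes zero.
\end{proof}

To compare $\Phi_\pi$ with $z^{N(\pi)}$, write $\tilde G=G(1-R)$ with $R=\sum_{\ell\ge m}R_\ell x^\ell$.
Since $1/G=e^{-x}\sum_{a\ge0}(1-a)(zx)^a/a!$, we have
\begin{equation}\label{eq:R}
R_\ell=\sum_{\substack{k+a+b=\ell\\ k\ge m,\ a,b\ge0}}\frac{(-1)^b(1-a)}{a!\,b!}\,z^ag_k .
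\end{equation}
Put $\rho_\ell=\ell R_\ell$, and define $\tau_\ell$ by $\sum_\ell\tau_\ell x^\ell=xR'\cdot(R+R^2+\cdots)$.
Note that $\tau_\ell=0$ for $\ell<2m$.
Now $xG'/G=x+\sum_{\ell\ge2}z^\ell x^\ell$ and $x\tilde G'/\tilde G=xG'/G-xR'/(1-R)$.
Therefore
\begin{equation}\label{eq:q}
q_1=1,\qquad q_\ell=z^\ell\quad(2\le\ell<m),\qquad q_\ell=z^\ell-\rho_\ell-\tau_\ell\quad(\ell\ge m).
\end{equation}
Because $(k+a+b)/b!\le k+a+1$, equation~\eqref{eq:R} shows that every seminorm $\nu$ on $\reals[z]$ satisfies
\begin{equation}\label{eq:seminorm}
\nu(\rho_\ell)\le\sum_{k\ge m}\sum_{a\ge0}\frac{|1-a|\,(k+a+1)}{a!}\,\nu(z^ag_k).
\end{equation}

\paragraph{The linear functional.}
For $p\in\{m-1,m\}$, define $H^{(p)}_0=p!$, $H^{(p)}_j=0$ for $1\le j\le p$, and
\begin{equation}\label{eq:H}
H^{(p)}_{p+i}=\frac1{d_{p+i}}\left(d_{i-1}+\frac{(-1)^i}{(p+i)(i-1)!}\right)\qquad(i\ge1).
\end{equation}
These numbers encode the fixed-point statistics that a sharply $(n-p)$-transitive group would have; compare~\cite[Thm.~3.1]{adg}.
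They satisfy
\[
\sum_{j\ge0}d_jH^{(p)}_jy^j=e^{-y}\left(\sum_{k\le p}\frac{p!}{k!}y^k+\frac{y^{p+1}}{1-y}\right).
\]
Indeed, the bracket agrees with $p!\,e^y$ through order $y^p$.
For $j=p+i$ with $i\ge1$, the coefficient of $y^j$ on the right is
\[
\frac{p!}{j!}\sum_{k\le p}(-1)^{j-k}\binom jk+d_{i-1}=(-1)^i\frac{p!}{j!}\binom{j-1}p+d_{i-1}=\frac{(-1)^i}{j\,(i-1)!}+d_{i-1}.
\]
Multiplying the identity by $e^y$ gives
\begin{equation}\label{eq:moments}
\sum_{j=0}^k\frac{d_jH^{(p)}_j}{(k-j)!}=1\qquad(k\ge p).
\end{equation}
We also have
\begin{equation}\label{eq:Hbounds}
H^{(p)}_{p+1}=\beta_p,\qquad H^{(p)}_{p+2}=\frac1{(p+2)d_{p+2}},\qquad \big|H^{(p)}_{p+i}-1\big|\le\frac{2.719}{i!}\quad(i\ge1).
\end{equation}
For the last bound, note that $d_{p+i}(H^{(p)}_{p+i}-1)$ is the sum of $d_{i-1}-d_{p+i}$ and $(-1)^i/((p+i)(i-1)!)$.
These two terms have opposite signs, and each has absolute value at most $1/i!$.

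Since $H^{(m-1)}_{m+1}<2\le B\le H^{(m)}_{m+1}$, there is a convex combination $H$ of the sequences $H^{(m-1)}$ and $H^{(m)}$ with $H_{m+1}=B$.
In both sequences the entry of index $0$ is $\kappa_m$ times the entry of index $m+1$.
Using this and~\eqref{eq:moments} with $k=m$, we find
\begin{equation}\label{eq:low}
H_0=B\kappa_m\le m!,\quad H_1=\dots=H_{m-1}=0,\quad H_m=\frac{1-B/\beta_m}{d_m},\quad H_{m+1}=B.
\end{equation}
By~\eqref{eq:Hbounds},
\begin{equation}\label{eq:high}
\frac{2.7}{m+2}<H_j<1.46\quad(j\ge m+2),\qquad |H_j-1|<0.46\quad(j\ge m+3).
\end{equation}
Since $3^i/i!\le4.5$, it also follows that $|H_j-1|\le\min\{2,\ 12.5\cdot3^{m-j}\}$ for all $j\ge1$.

Define a linear functional $L$ on $\reals[z]$ by $L(z^j)=H_j-1$, and set
\[
h(\pi)=1+L(\Phi_\pi).
\]
By Lemma~\ref{lem:cancel}, $h$ has average $1$ on every $s$-coset.
It remains to show that $h$ has the stated values, which will also show that $h\ge0$.

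By~\eqref{eq:g}, \eqref{eq:moments} and $g_k(1)=1$,
\begin{equation}\label{eq:Lg}
L(g_k)=0\qquad(k\ge m).
\end{equation}
For $P=\sum_jP_jz^j$ and $r\ge0$, put $|P|_r=\sum_j|P_j|r^j$, so that $|P|_0=|P(0)|$.
These seminorms are submultiplicative.
Writing $L(P)=H_0P_0-P_0+\sum_{j\ge1}(H_j-1)P_j$, we obtain
\begin{align}
|L(P)|&\le m!\,|P|_0+2\,|P|_1,\label{eq:L1}\\
|L(P)|&\le m!\,|P|_0+12.5\cdot3^m\,|P|_{1/3}.\label{eq:L2}
\end{align}

\paragraph{The effect of long cycles.}
Call a cycle \emph{long} if its length is at least $m$.
Each numerical estimate below that is checked at $m=12$ concerns an expression that decreases for $m\ge12$.

\begin{lemma}\label{lem:linear}
If $\ell\ge m$, $j\ge0$ and $j\ne1$, then $|L(z^j\rho_\ell)|\le2.5/(m+2)$.
\end{lemma}
\begin{proof}
Let $k\ge m$ and $u\ge2$, and put $P=z^ug_k-g_{k+u}$.
Then $L(z^ug_k)=L(P)$ by~\eqref{eq:Lg}, and $|P|_0\le1/(k+2)!$.
Using~\eqref{eq:g}, $|d_i-d_{i+u}|\le1/(i+1)!$ and $0\le d_i\le1$, we get
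\[
|P|_1\le\sum_{i=0}^k\frac1{(i+1)!\,(k-i)!}+\sum_{i>k}\frac1{i!}\le\frac{(2^{k+1}-1)+2}{(k+1)!}\le\frac{2^{k+2}}{(k+1)!}.
\]
So~\eqref{eq:L1} gives
\[
|L(z^ug_k)|\le\frac{m!}{(k+2)!}+\frac{2^{k+3}}{(k+1)!}.
\]
By~\eqref{eq:Lg}, this also holds for $u=0$.

Apply~\eqref{eq:seminorm} with $\nu(Q)=|L(z^jQ)|$.
The exponent $u=j+a$ equals $1$ only if $a=1$, and that term has coefficient zero.
Moreover $\sum_a|1-a|(k+a+1)/a!=2(k+1)+e\le2k+5$.
Hence
\[
|L(z^j\rho_\ell)|\le\sum_{k\ge m}\frac{(2k+5)\,m!}{(k+2)!}+\sum_{k\ge m}\frac{(2k+5)\,2^{k+3}}{(k+1)!}.
\]
Consecutive terms of the first sum have ratio at most $31/435<1/14$, so that sum is at most
\[
\frac{14}{13}\cdot\frac{2m+5}{(m+1)(m+2)}\le\frac{14}{13}\cdot\frac{29}{13}\cdot\frac1{m+2}<\frac{2.41}{m+2}.
\]
The second sum is at most twice its first term.
Its product with $m+2$ is therefore at most $2\cdot14\cdot29\cdot2^{15}/13!<0.01$.
\end{proof}

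\begin{lemma}\label{lem:nonlinear}
For all $j\ge0$ and $\ell\ge m$ we have $|L(z^j\tau_\ell)|<0.14$.
If $\pi$ has at least two long cycles, then $|L(\Phi_\pi)|<0.65$.
\end{lemma}
\begin{proof}
We first establish the following upper bounds, for all $\ell\ge m$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 & r=0 & r=1/3\\ \hline
|\rho_\ell|_r & 2(m+1)/m! & (12m+20)\,3^{-m}\\
\omega_r:=\sum_{i}|R_i|_r & 3/m! & 33\cdot3^{-m}\\
|\tau_\ell|_r & 8(m+1)/(m!)^2 & 34(12m+20)\,9^{-m}\\
|q_\ell|_r & 3(m+1)/m! & (12m+22)\,3^{-m}
\end{array}
\]
For $r=0$, only $a=0$ contributes to~\eqref{eq:R} and~\eqref{eq:seminorm}, and $|g_k|_0=1/k!$.
Thus $|\rho_\ell|_0\le\sum_{k\ge m}(k+1)/k!\le2(m+1)/m!$ and $\omega_0\le e\sum_{k\ge m}1/k!\le\frac{13e}{12\,m!}<3/m!$.

For $r=1/3$, the first expression in~\eqref{eq:g} shows that $|g_k|_r=g_k(r)$.
The second shows that this is at most $e^23^{-k}$.
We also have
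\[
\sum_a\frac{|1-a|\,r^a}{a!}=2-(1-r)e^r<1.07,\qquad \sum_a\frac{|1-a|\,a\,r^a}{a!}=r^2e^r<0.16 .
\]
So~\eqref{eq:seminorm} gives
\begin{align*}
|\rho_\ell|_r&\le e^2\sum_{k\ge m}3^{-k}\big(1.07(k+1)+0.16\big)\\
&=\tfrac32e^2\big(1.07(m+\tfrac32)+0.16\big)3^{-m}\le(12m+20)\,3^{-m},
\end{align*}
and~\eqref{eq:R} gives $\omega_r\le e\cdot1.07\cdot\frac32e^2\,3^{-m}\le33\cdot3^{-m}$.

In both columns, the third row follows from $|\tau_\ell|_r\le\frac{\omega_r}{1-\omega_r}\sup_i|\rho_i|_r$.
The fourth row then follows from~\eqref{eq:q}, since $8/m!<1$ and $34(12m+20)3^{-m}<1$.

Now~\eqref{eq:L2} yields
\[
|L(z^j\tau_\ell)|\le\frac{8(m+1)}{m!}+\frac{425(12m+20)}{3^m}\le\frac{104}{12!}+\frac{69700}{531441}<0.14 .
\]
For $r\in\{0,1/3\}$, every factor of $\Phi_\pi$ has seminorm at most $1$.
If $\pi$ has two long cycles, we keep their two factors in~\eqref{eq:L2} and get
\[
|L(\Phi_\pi)|\le\frac{9(m+1)^2}{m!}+\frac{12.5(12m+22)^2}{3^m}\le\frac{1521}{12!}+\frac{344450}{531441}<0.65 .\qedhere
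\]
\end{proof}

\paragraph{The values of $h$.}
Write $N=N(\pi)$.
If $\pi$ has no long cycle, then $\Phi_\pi=z^N$ and $h(\pi)=H_N$, so~\eqref{eq:low} and~\eqref{eq:high} give what is claimed.
If $\pi$ has at least two long cycles, then $N\ge2m$, and $|h(\pi)-1|<0.65$ by Lemma~\ref{lem:nonlinear}.

Suppose that $\pi$ has exactly one long cycle, of length $\ell$.
Then $j=N-\ell$ is the total length of the other nontrivial cycles, so $j\ne1$.
By~\eqref{eq:q},
\[
h(\pi)=H_N-L(z^j\rho_\ell)-L(z^j\tau_\ell).
\]
\begin{itemize}
\item If $N\le m+1$, then $j=0$, $\tau_\ell=0$, and $\rho_\ell$ is $mg_m$ or $(m+1)(g_{m+1}-g_m)$.
By~\eqref{eq:Lg}, $h(\pi)=H_N$, which is the claimed value by~\eqref{eq:low}.
\item If $m+2\le N<2m$, then $\tau_\ell=0$.
Lemma~\ref{lem:linear} and~\eqref{eq:high} give $0.2/(m+2)<h(\pi)<1.46+0.18<2$.
\item If $N\ge2m$, then Lemmas~\ref{lem:linear} and~\ref{lem:nonlinear} and~\eqref{eq:high} give $|h(\pi)-1|<0.46+0.18+0.14<1$.
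\end{itemize}
This covers every permutation. \qed

\section{Proof of Claim~\ref{claim:rules}}
By~\S\ref{sec:degree}, Claim~\ref{claim:main} applies to the restriction of $f$ to any $t$-coset $C$.
It gives
\begin{equation}\label{eq:coset}
\|f\ones_C\|_1\ge2\kappa_m\|f\ones_C\|_\infty,\qquad\text{and}\qquad\|f\ones_C\|_1\ge m!\,\|f\ones_C\|_\infty\ \text{ if }f\ge0.
\end{equation}
For (a), apply this to a coset $C\subset A$ that contains a maximizer of $|f|$ on $A$, and use $m!/n!=1/(n)_{t+s}$.

For (b), take $n_0=\max(n_1+1,132)$.
We first bound $|F_{t,r}|$ for $r\ge1$.
A union bound gives $|F_{t,r}|\le u_r:=\binom{t+2r}r(n-t-r)!$.
When $r\ge1$ and $t+2r+2\le n$,
\[
\frac{u_{r+1}}{u_r}=\frac{t+2r+2}{n-t-r}\cdot\frac{t+2r+1}{(r+1)(t+r+1)}\le\frac{t+2r+2}{n-t-r}\cdot\frac{2r+1}{(r+1)^2}.
\]
If $r\ge7$, the last two factors are at most $4$ and $1/4$, since $n-t-r\ge(n-t)/2\ge n/4$.
If $r\le6$, they are at most $(n/2+14)/(n/2-6)\le4/3$ and $3/4$.
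So $u_r$ is nonincreasing for $r\ge1$.
As $n\ge2t+3$, it follows that
\begin{equation}\label{eq:frankl}
|F_{t,r}|\le u_1=(t+2)(n-t-1)!\le(n-t)!-(n-t-1)!\qquad(r\ge1).
\end{equation}
Thus $\max_r|F_{t,r}|=(n-t)!$, and $k\ge0$ by Theorem~\ref{thm:kkls}.

The lower bound in (b) is the inequality $\|f\ones_A\|_1\le|A|\,\|f\ones_A\|_\infty$.
The upper bound is trivial if $m!-k\le1$.
Otherwise $k<m!\le(n-t-1)!$, so
\[
|A|>(n-t)!-(n-t-1)!\ge\tfrac34(n-t)! .
\]
By Theorem~\ref{thm:kkls} and~\eqref{eq:frankl}, $A$ lies in a $t$-coset $C$, and $|C\setminus A|=k$.
Then~\eqref{eq:coset} gives
\[
\|f\ones_A\|_1\ge\|f\ones_C\|_1-k\|f\ones_C\|_\infty\ge(m!-k)\|f\ones_C\|_\infty\ge(m!-k)\|f\ones_A\|_\infty ,
\]
which is the upper bound. \qed

\section{Proof of Claim~\ref{claim:sharp}}
(a) Let $m=n-s$, and take $f_0,f_1$ from~\eqref{eq:extremal}.
On the copy of $S_{m+1}$ that fixes $1,\dots,s-1$, the function $f_1$ is the number of further fixed points minus one.
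It vanishes elsewhere.
Hence $\deg f_1\le s$, $\sum f_1=0$ and $\|f_1\|_\infty=m$.
Its negative values all equal $-1$ and occur at the $D_{m+1}$ derangements of the remaining points.
So $\|f_1\|_1=2D_{m+1}$, which is equality in~\eqref{eq:signed}.

Now let $f=af_0+bf_1$ with $a,b\ge0$, not both zero.
Since $f_0=0$ wherever $f_1<0$, we have $\max f=a+bm$, $\sum f=a\,m!$ and $\|f_-\|_1=bD_{m+1}$.
As $\beta_mD_{m+1}=m\cdot m!$, equality holds in~\eqref{eq:tradeoff}.
The ratio $\Expect[f_-]/\Expect[f_+]=bD_{m+1}/(a\,m!+bD_{m+1})$ takes every value in $[0,1]$.

\medskip
(b) Identify $A$ with $S_{n-t}$ and take $f_0$ and $f_1$ there.
Every $s$-coset of $A$ is the intersection of $A$ with an $s$-coset of $S_n$.
So both functions extend to $S_n$ with degree at most $s$, and $f_0$ extends to an indicator function.
By (a), these extensions attain the two bounds.

\medskip
(c) Let $m=n-t-s$ and $k=(n-t)!-M$.
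Let $C$ be the coset fixing $1,\dots,t$, and let $C'$ be the coset fixing $t+1,\dots,t+s$.
Then $|C\cap C'|=m!$ and $|C\setminus C'|=M-(m!-k)$.
We can therefore choose $A\subset C$ with $|A|=M$ and $|A\cap C'|=\max\{1,m!-k\}$.
This set is $t$-intersecting, and $f=\ones_{C'}$ attains the upper bound.

For the lower bound, let $C''$ be an $s$-coset on which $\pi(1)=2$, and take $f=1+\ones_{C''}$.
This payoff equals $1$ on $A$, so it attains the bound.

Finally, the indicator of an $s$-coset has degree exactly $s$.
For $s=1$ this holds because it is not constant.
For $s\ge2$ it follows from Claim~\ref{claim:main}, since its maximum-to-mean ratio is $(n)_s>(n)_{s-1}$.
Hence both payoffs have degree exactly $s$. \qed

\end{document}
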